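# Fractional Actions and the Limits of Computational Uncertainty in Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computation-aware Gaussian process sees its $n$ labels through $i$ linear projections, called actions, and widens its error bars accordingly. These error bars are tight once the actions are fixed. Here, we determine how narrow a valid error bar can be when the actions may be random and adaptive and the estimator is arbitrary. The answer involves a convex relaxation in which actions can be taken fractionally. We prove that (i) for every kernel, set of inputs, noise level and confidence $1-\delta\ge0.95$, the attainable squared error bars are the posterior variance under $i$ fractional actions plus $\min\{1,\log(1/\delta)/i\}$ times the variance under $i$ ordinary actions, up to absolute constants in width and budget, (ii) a suitable policy lets the IterGP mean itself beat its worst-case bound by nearly this factor, and (iii) for Matérn kernels the optimum has three regimes, in one of which only the product $ni$ matters. Finally, we show that the same exponents give the minimax regret of Bayesian optimization with $i$ actions.

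## 1 Introduction

Approximate Gaussian process (GP) inference discards information, and its error bars should reflect that loss. IterGP, introduced by Wenger et al. [1], does so by conditioning exactly on $i$ projections $s_j^\top y$ of the labels. Its variance is the sum of a mathematical and a computational part. By Theorem 2 of [1], this variance determines the worst-case error of the posterior mean over a ball in a reproducing kernel Hilbert space (RKHS).

That identity appears to leave no room for improvement. However, the worst function in it is selected *after* the actions. In a regression problem the latent function comes first, and the actions can be drawn at random afterwards.

The order matters. Consider $M$ uncorrelated locations with unit prior variance and $n/M$ labels each. After any $i\le M/2$ fixed actions, some location retains half its prior variance, however large $n$ is. In contrast, $i$ randomly signed sums of the local averages give an estimate at every location with mean squared error of order
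$$\frac{\sigma^2M^2}{ni}+\frac1i .$$
The first term is the error we would have if each location could receive the fraction $i/M$ of an action. The second is IterGP's variance divided by $i$. We show that this description holds for every kernel and that neither term can be improved.

**Contribution** We characterize all error bars attainable with $i$ actions, at every test point and up to absolute constants (Theorem 1). The lower bound covers adaptive policies and nonlinear estimators, and a non-adaptive linear method attains it. In the setting of [1, Thm. 2], any run of IterGP can be continued so that its squared computational error falls below the original bound by a factor of order $i$, up to a logarithm. No method gains more (Theorem 2). For Matérn kernels we obtain the optimal rates for regression (Theorem 3) and, up to logarithms, for Bayesian optimization (Theorem 4).

## 2 Inference from Randomized Actions

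Let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal H$. At inputs $X=(x_1,\dots,x_n)$ we have labels
$$y=h(X)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I),\qquad \|h\|_{\mathcal H}\le1 .$$
We allow $\sigma=0$ and assume that $K+\sigma^2I$ is invertible, where $K=k(X,X)$. Write $\varphi_x=k(\cdot,x)$ and $\Phi w=\sum_jw_j\varphi_{x_j}$, so that $\Phi^*h=h(X)$ and $\Phi^*\Phi=K$. For a budget $1\le i\le n$ and a level $0<\delta\le1/20$, set
$$L=\log(1/\delta),\qquad \rho=\min\{1,L/i\},\qquad \tau=L\sigma^2 .$$

**Methods and Error Bars** A *method with $i$ actions* draws a random seed and observes $s_1^\top y,\dots,s_i^\top y$. Each $s_j\in\mathbb R^n$ may depend on the seed and on earlier observations. From these the method forms an estimate $\hat h(\cdot)$. It knows $k$, $X$, $\sigma$ and $\delta$, and its rules are arbitrary measurable maps. A function $r\ge0$ on a test set $\mathcal T\subseteq\mathcal X$ is a *valid error bar* if
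$$\Pr\big(|\hat h(x)-h(x)|>r(x)\big)\le\delta\qquad\text{for all }x\in\mathcal T\text{ and }\|h\|_{\mathcal H}\le1 .$$

**Ordinary Actions** Run with action matrix $S$ and noise variance $\tau$, IterGP returns the combined variance
$$k_S(x)=\min_{w\in\operatorname{span}S}\ \|\varphi_x-\Phi w\|^2+\tau\|w\|^2. \tag{1}$$
Its mean is $w^\top y$ for the minimizing $w$. The choice $S=I$ gives the mathematical variance $k_*(x)$.

**Fractional Actions** The variance (1) depends only on the orthogonal projector onto $\operatorname{span}S$. We relax this projector to any matrix with
$$0\preceq P\preceq I,\qquad\operatorname{tr}P\le i,$$
and say that $P$ consists of *$i$ fractional actions*. Its variance is
$$k_P(x)=\min_{a\in\mathbb R^n}\ \|\varphi_x-\Phi P^{1/2}a\|^2+\tau\|a\|^2. \tag{2}$$
This is the GP posterior variance when each eigenvector of $P$ with eigenvalue $p>0$ is observed with noise variance $\tau/p$. It agrees with (1) for projectors, satisfies $k_P\ge k_*$, and is convex in $P$ for $\tau>0$.

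Fractional actions cannot be executed directly, since $P$ may have rank $n$. Algorithm 1 rounds them. It forms IterGP's belief about the representer weights in a model with inflated noise, and samples further actions from the covariance of that belief. The resulting observations are averaged into an unbiased estimate of $y$.

> **Algorithm 1: Rounding Fractional Actions**
>
> **Input:** $i$ fractional actions $P$, an action matrix $S$ with at most $i$ columns
>
> 1. $\bar P\leftarrow\frac12(P+\frac inI)$ and $A\leftarrow K+i\sigma^2\bar P^{-1}$ ▹ Inflate the noise.
> 2. $V\leftarrow A^{-1}KS$ and $C\leftarrow V(V^\top AV)^+V^\top$ ▹ Fixed actions.
> 3. Draw $s_1,\dots,s_i$ independently from $\mathcal N(0,\Sigma)$, where $\Sigma=A^{-1}-C$ ▹ Random actions.
> 4. Observe $V^\top y$ and $s_1^\top y,\dots,s_i^\top y$
> 5. $\hat y\leftarrow A\big(Cy+\frac1i\sum_js_js_j^\top y\big)$ ▹ Unbiased estimate of the labels.
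> 6. **return** $\hat h(x)=k(x,X)P^{1/2}(P^{1/2}KP^{1/2}+\tau I)^+P^{1/2}\hat y$

### 2.1 Connection to IterGP Policies

The model contains the Cholesky, eigenvector and inducing point policies of [1], their randomized versions, and every policy that reacts to earlier observations. Our lower bounds exclude policies that inspect all of $y$, such as conjugate gradients. Some such restriction is necessary, because the single action $(K+\sigma^2I)^{-1}y$ recovers the exact posterior mean.

Like [1, Cor. 1], our guarantees concern each fixed function in an RKHS ball. They do not improve on IterGP's posterior for a function drawn from the prior.

### 2.2 The Cost of Randomized Actions

The resource we count is the number of actions. The estimate of Algorithm 1 is $k(x,X)$ times a matrix of rank at most $2i$ times $y$. It therefore needs $O(ni)$ memory and $O(ni)$ work per label vector, as IterGP does once its actions have been processed. Constructing this matrix is independent of the labels but may take cubic time, like an eigendecomposition. We claim no reduction in the number of kernel matrix-vector products.

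### 2.3 Related Work

For fixed linear observations in Gaussian noise, nearly optimal confidence intervals are due to Donoho [2]. Without noise, Mathé [3] and Heinrich [4] determined the gain from random measurements on Sobolev balls. The exponent $\nu/d+1/2$ in Section 4 is theirs, and the Gaussian averaging in line 5 is Mathé's estimator, which Kunsch [5] applied to RKHSs. Krieg, Novak and Ullrich [6] bound the largest possible gain from randomization and adaptivity on general convex sets, also without noise. Kunsch and Rudolf [7] study the dependence on $\delta$ for integration. To our knowledge, matching bounds for each kernel, with noisy labels and at each confidence level, are new.

The relaxation (2) is analogous to approximate experimental design [8]. Our lower bounds use Auerbach's maximal volume argument, a Gaussian prior as in [4], and a divergence computation familiar from adaptive sensing [9]. A rate with three regimes and a similar product term arises in distributed regression under bit constraints [10].

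Later work on IterGP addresses model selection [11], calibration [12] and contraction rates [13]. A rank of the order of the effective dimension suffices for sketched regression [14] and is necessary for a particular variational posterior [15]. Theorem 3 gives necessity, under pointwise loss, for all methods in our model. Theorem 4 extends the regret lower bound of Scarlett et al. [16] to a finite number of actions. Its upper bound uses batched elimination, as in [17].

## 3 Theoretical Analysis

We will establish

(a) *which error bars are attainable* with fixed actions (Proposition 1) and with arbitrary actions (Theorem 1), and

(b) *how far the worst-case bound of IterGP can be improved* in its original setting (Theorem 2).

### 3.1 Fixed Actions

For fixed actions, IterGP is optimal up to a constant. This is a special case of the theory in [2], which we record as a baseline.

**Proposition 1** (Fixed Actions). *The IterGP mean in (1) has the valid error bar $\sqrt{3k_S}$. Every valid error bar of a method with the fixed actions $S$ is at least $\frac12\sqrt{k_S}$.*

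*Proof.* With probability $1-\delta$, the error is at most $\|\varphi_x-\Phi w\|+\sqrt{2\tau}\|w\|\le\sqrt{3k_S(x)}$. The converse is Lemma S4. ∎

### 3.2 Characterization of Attainable Error Bars

**Theorem 1** (Optimal Error Bars). *For every kernel, set of inputs, test set and noise level, the attainable error bars are described by*
$$\boxed{\;r_{P,S}(x)^2=k_P(x)+\min\Big\{1,\frac{\log(1/\delta)}{i}\Big\}\,k_S(x)\;}$$
*in the following sense.*

*(a) For any $i$ fractional actions $P$ and any $S$ with at most $i$ columns, there is a non-adaptive linear method with at most $2i$ actions for which $42\,r_{P,S}$ is valid.*

*(b) If $r$ is valid for any method with $i$ actions, there are $i$ fractional actions $P$ and a matrix $S$ with at most $8i$ columns such that $r(x)\ge r_{P,S}(x)/55$ for all $x\in\mathcal T$.*

*Proof.* See Sections S2.1–S2.3. ∎

A single pair $(P,S)$ works for all test points in (b). The theorem therefore also describes how accuracy in one region can be traded for accuracy in another. It shows that adaptivity and nonlinear estimation are worth only constant factors once the actions are random.

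The gain over fixed actions decreases as the required confidence grows. It disappears at $\delta=e^{-i}$, where IterGP becomes optimal up to constants among all methods.

### 3.3 Improving the Worst-Case Bound of IterGP

We now take the setting of [1, Thm. 2]. The inputs are distinct and $y=g(X)$, where $g$ lies in the unit ball of the RKHS of $k^\sigma(x,x')=k(x,x')+\sigma^2\mathbf 1\{x=x'\}$. Let $\hat K=K+\sigma^2I$. After $j$ actions $S_j$, IterGP has computed $C_j=S_j(S_j^\top\hat KS_j)^+S_j^\top$ and the mean $\mu_j(x)=k(x,X)C_jy$. Its computational variance is
$$k_j^{\rm comp}(x)=k(x,X)\,\Sigma_j\,k(X,x),\qquad\Sigma_j=\hat K^{-1}-C_j .$$
The bound in [1] on the distance to the exact posterior mean $\mu_*$ is $|\mu_*(x)-\mu_i(x)|\le k_i^{\rm comp}(x)^{1/2}$.

**Theorem 2** (Optimal Improvement of the Computational Error).

*(a) Let $\mathcal T$ have $N$ points, with $\log(4N/\delta)\le i$. Any run of IterGP with $i$ actions can be continued, by a policy that sees only its observations, to a total of $j\le3i$ actions so that the following holds. For every $g$ in the unit ball, with probability at least $1-\delta$,*
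$$|\mu_*(x)-\mu_j(x)|\le12\sqrt{\frac{\log(4N/\delta)}{i}\,k_i^{\rm comp}(x)}\qquad\text{for all }x\in\mathcal T .$$

*(b) Let $r$ be a valid error bar for estimating $\mu_*$ by any method with $i$ actions. Then there are $m\le8i$ fixed actions with $r(x)\ge\frac1{55}\sqrt{\rho\,k_m^{\rm comp}(x)}$ for all $x\in\mathcal T$.*

*Proof.* See Section S2.4. ∎

Part (a) changes only the policy of IterGP. The random actions reveal where the current mean is wrong, and the remaining actions are spent there. The reported variance need not register this gain: in the example of Section 1, it stays above $1/2$ at some location as long as $3i\le M/2$.

## 4 Rates for Matérn Kernels

Let $k$ be a Matérn($\nu$) kernel on $\mathcal X=[0,1]^d$ and fix $\sigma>0$. We call the inputs *quasi-uniform* if every cube in $\mathcal X$ of volume $v\ge C_0/n$ contains between $nv/C_0$ and $C_0nv$ of them. Constants in this section may depend on $k$, $d$, $\sigma$ and $C_0$.

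**Additional data can replace actions.**

**Theorem 3** (Regression). *For quasi-uniform inputs and $L\le n$, the smallest value of $\sup_{x\in\mathcal X}r(x)^2$ attainable with $i$ actions is of order*
$$\Big(\frac Ln\Big)^{\frac{2\nu}{2\nu+d}}+\Big(\frac L{ni}\Big)^{\frac{\nu}{\nu+d}}+\rho\,i^{-\frac{2\nu}d}. \tag{3}$$
*With fixed actions it is of order $(L/n)^{\frac{2\nu}{2\nu+d}}+i^{-\frac{2\nu}d}$.*

*Proof.* See Section S3.2. ∎

With fixed actions, more data stop helping once the computational term dominates. The optimal method continues to benefit, and in the middle regime doubling $n$ is worth as much as doubling $i$. Matching the exact posterior at fixed $\delta$ still takes $i\gtrsim n^{d/(2\nu+d)}$ actions, for every method.

*Table 1: Squared error bars for $\nu=1/2$, $d=1$ and fixed $\delta$.*

| Budget | Best fixed actions | Optimal |
|---|---|---|
| $i\le n^{1/5}$ | $i^{-1}$ | $i^{-2}$ |
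| $n^{1/5}\le i\le n^{1/2}$ | $i^{-1}$ | $(ni)^{-1/3}$ |
| $i\ge n^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

**The same exponents govern Bayesian optimization.** This application is suggested in [1]. Suppose a learner chooses $x_1,\dots,x_n$ sequentially but is not shown the labels. At any time it may take an action supported on the past rounds, with at most $i$ actions in total. Its regret is $R_n=\sum_t(\max h-h(x_t))$.

**Theorem 4** (Minimax Regret). *For $1\le i\le n$, up to factors polylogarithmic in $n$,*
$$\inf_{\text{learners}}\ \sup_{\|h\|_{\mathcal H}\le1}\frac{\mathbb E R_n}{n}\ \asymp\ \varepsilon(n,i):=n^{-\frac{\nu}{2\nu+d}}+(ni)^{-\frac{\nu}{2\nu+2d}}+i^{-\frac\nu d-\frac12}.$$

*Proof.* See Section S3.3. ∎

## 5 Conclusion

The combined variance of IterGP gives the optimal error bar for fixed actions, and for all methods when the failure probability is exponentially small in $i$. At ordinary confidence levels it can be reduced by a factor of order $i$, until it reaches the variance under fractional actions. No policy or estimator in our model improves on this. We have not optimized the constants, and it remains open how few kernel matrix-vector products suffice to carry out the rounding.

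---

# Supplementary Material

We write $\|u\|_B^2=u^\top Bu$. The *transcript* of a method consists of its seed and its observations.

## S1 Auxiliary Results

**Lemma S1** (Adaptive Projections). *Apply a method to $b+\sigma\xi$, where $\sigma>0$ and $\xi$ is standard Gaussian. Let $\Pi$ be the orthogonal projector onto the span of its actions, and $\mathbb Q_b$ the law of its transcript. Given the transcript, $(I-\Pi)\xi\sim\mathcal N(0,I-\Pi)$. Moreover,*
$$\operatorname{KL}(\mathbb Q_0\,\|\,\mathbb Q_b)=\frac{\mathbb E_0\|\Pi b\|^2}{2\sigma^2}.$$

*Proof.* Orthonormalize the actions as they are chosen and drop dependent ones. This gives vectors $u_j$ that carry the same information. Each $u_j$ is determined by the past and is orthogonal to its predecessors. Orthogonal components of a standard Gaussian are independent, so the first claim follows by induction. Given the past, the $j$th observation therefore has law $\mathcal N(u_j^\top b,\sigma^2)$. By the chain rule,
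$$\operatorname{KL}(\mathbb Q_0\,\|\,\mathbb Q_b)=\frac1{2\sigma^2}\,\mathbb E_0\sum_j(u_j^\top b)^2. \tag{S1}$$
This is the second claim. ∎

The same proof gives (S1) when the entries of $b$ on the support of $u_j$ are determined by the past transcript, and when the run is stopped adaptively.

**Lemma S2** (Gaussian Averaging). *Let $s_1,\dots,s_i\sim\mathcal N(0,\Sigma)$ be independent, and fix $u$, $y$ and $t>0$. With probability at least $1-4e^{-t}$,*
$$\Big|\frac1i\sum_j(u^\top s_j)(s_j^\top y)-u^\top\Sigma y\Big|\le\Big(2\sqrt{t/i}+2t/i\Big)\|u\|_\Sigma\|y\|_\Sigma .$$

*Proof.* The claim is trivial if either norm vanishes. Otherwise normalize both to one and put $c=u^\top\Sigma y\in[-1,1]$. By polarization, the sum equals $\frac{1+c}2Y-\frac{1-c}2Y'$ for two $\chi^2_i$ variables $Y,Y'$. By [18, Lemma 1], each differs from $i$ by more than $2\sqrt{it}+2t$ with probability at most $2e^{-t}$. ∎

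**Lemma S3** (From Subspaces to Actions). *For every subspace $E\subseteq\mathcal H$ of dimension $m$, there is a matrix $S$ with at most $m$ columns such that $k_S(x)\le k_*(x)+\operatorname{dist}(\varphi_x,E)^2$ for all $x$.*

*Proof.* Put $B=K+\tau I$. The objective in (1) equals $k_*(x)+\|w-B^{-1}\Phi^*\varphi_x\|_B^2$. Let $S$ span $B^{-1}\Phi^*E$ and take $w=B^{-1}\Phi^*e$ with $e\in E$. Since $\Phi B^{-1}\Phi^*\preceq I$, the second term is at most $\|\varphi_x-e\|^2$. ∎

## S2 Proofs for General Kernels

### S2.1 Proof of Theorem 1(a)

If $L>i$, use Proposition 1. Otherwise $\rho=L/i$, and we use Algorithm 1. Fix $x$, let $a$ be the minimum-norm minimizer in (2), and put $w=P^{1/2}a$. Then $\hat h(x)=w^\top\hat y$. We bound three quantities.

*Error given all labels.* We have $h(x)-w^\top y=\langle h,\varphi_x-\Phi w\rangle-\sigma w^\top\xi$ and $\|w\|\le\|a\|$. Except with probability $\delta^2$,
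$$|h(x)-w^\top y|\le\|\varphi_x-\Phi w\|+2\sqrt\tau\|a\|\le\sqrt{5k_P(x)}. \tag{S2}$$

*Size of the labels.* Since $A\succeq K$, we have $\|h(X)\|_{A^{-1}}\le1$. Also $\sigma^2A^{-1}\preceq\bar P/i$, with $\bar P\preceq I$ and $\operatorname{tr}\bar P\le i$. By Gaussian concentration, $\|\bar P^{1/2}\xi\|\le\sqrt i+2\sqrt L\le3\sqrt i$ except with probability $\delta^2$. In that case
$$\|y\|_\Sigma\le\|y\|_{A^{-1}}\le4 .$$

*Size of the weights.* The matrix $CA$ is the $A$-orthogonal projector onto $\operatorname{span}V$, so $\|Aw\|_\Sigma^2=\min_{v\in\operatorname{span}V}\|w-v\|_A^2$. Let $w_S$ be the minimizer in (1) and take $v=A^{-1}Kw_S$. Using $KA^{-1}K\preceq K$ and $P^{1/2}\bar P^{-1}P^{1/2}\preceq2I$,
$$\begin{aligned}\|Aw\|_\Sigma^2&\le w^\top Aw-2w^\top Kw_S+w_S^\top Kw_S\\&=\|\Phi(w-w_S)\|^2+i\sigma^2w^\top\bar P^{-1}w\\&\le2\|\varphi_x-\Phi w\|^2+2k_S(x)+2i\sigma^2\|a\|^2 .\end{aligned}$$
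Since $\rho\le1$ and $\rho i\sigma^2=\tau$, it follows that $\rho\|Aw\|_\Sigma^2\le2r_{P,S}(x)^2$.

Now $y=A(C+\Sigma)y$. Hence $w^\top(\hat y-y)$ is the deviation in Lemma S2 with $u=Aw$. Apply that lemma conditionally on $y$, with $t=2L$. Except with a further probability $4\delta^2$,
$$|w^\top(\hat y-y)|\le7\sqrt\rho\,\|Aw\|_\Sigma\cdot4\le28\sqrt2\,r_{P,S}(x).$$
Together with (S2), the error is at most $42\,r_{P,S}(x)$, with failure probability at most $6\delta^2\le\delta$. ∎

### S2.2 The Fractional Term Is Necessary

**Lemma S4.** *Let $r$ be valid for a method with $i$ actions. Let $P=\mathbb E_0\Pi$ be the expected projector onto its actions when $h=0$. Then $P$ consists of $i$ fractional actions and $k_P(x)\le4r(x)^2$ on $\mathcal T$.*

*Proof.* The constraints on $P$ hold for $\Pi$ and are preserved by averaging. Suppose $k_P(x)>4r(x)^2$. Let $a$ minimize (2) and put $f=\varphi_x-\Phi P^{1/2}a$. The normal equations read $P^{1/2}\Phi^*f=\tau a$, so
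$$\langle f,\varphi_x\rangle=\|f\|^2+\tau\|a\|^2=k_P(x).$$
Thus $h=f/\sqrt{k_P(x)}$ satisfies
$$\|h\|\le1,\qquad h(x)>2r(x),\qquad h(X)^\top Ph(X)\le\tau .$$
By validity, the event $|\hat h(x)|\le r(x)$ has probability at least $1-\delta$ under the zero function and at most $\delta$ under $h$. The divergence between the two transcript laws is therefore at least
$$(1-2\delta)\log\frac{1-\delta}\delta>\frac L2 .$$
If $\sigma>0$, Lemma S1 bounds it by $\tau/(2\sigma^2)=L/2$, a contradiction. If $\sigma=0$, then $\Pi h(X)=0$ almost surely in the run on the zero function. The two transcripts then coincide, which is again a contradiction. ∎

### S2.3 The Ordinary Term Is Necessary

**Lemma S5.** *Let $r>0$ be valid on a finite set $\mathcal T$ for a method with $i$ actions. There is a subspace $E\subseteq\mathcal H$ of dimension at most $8i$ with $\operatorname{dist}(\varphi_x,E)\le54\,r(x)/\sqrt\rho$ on $\mathcal T$.*

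*Proof.* Put $m=8i$ and $f_x=\varphi_x/r(x)$. If the $f_x$ span at most $m$ dimensions, take their span.

*Step 1: a dual basis of small norm.* Otherwise choose $t_1,\dots,t_m\in\mathcal T$ to maximize the volume spanned by $f_{t_1},\dots,f_{t_m}$. Let $E$ be their span and set $\Delta=\max_x\operatorname{dist}(f_x,E)$. Suppose for contradiction that $\Delta>54/\sqrt\rho$.

Let $\psi_1,\dots,\psi_m\in E$ be the dual basis, and let $E_l$ be the span of the chosen vectors other than $f_{t_l}$. Maximality of the volume gives, for every $x$,
$$1/\|\psi_l\|=\operatorname{dist}(f_{t_l},E_l)\ge\operatorname{dist}(f_x,E_l)\ge\operatorname{dist}(f_x,E).$$
Hence the map $\Psi\theta=\sum_l\theta_l\psi_l$ satisfies $\|\Psi\|_F^2\le m/\Delta^2$. For $h=\Psi\theta$ we have $h(t_l)/r(t_l)=\theta_l$. Write $\hat\theta_l=\hat h(t_l)/r(t_l)$.

*Step 2: a Gaussian prior.* Set $z=\sqrt{\rho i}/4$ and $\beta=\sqrt2/z$. Draw $\theta\sim\mathcal N(0,\beta^2I_m)$ and an independent uniform index $l$, and run the method on $h=\Psi\theta$. Validity implies
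$$\Pr\big(\|\Psi\theta\|\le1,\ |\hat\theta_l-\theta_l|>1\big)\le\delta. \tag{S3}$$

Include $\xi$ in the seed. The observations are then $i$ adaptive linear measurements of $\theta$. Let $R$ be the orthogonal projector onto the unobserved directions. By Lemma S1, given the transcript, $(I-R)\theta$ is known and $R\theta\sim\mathcal N(0,\beta^2R)$.

Call $l$ *good* if $R_{ll}\ge1/2$ and $\|\Psi Re_l\|\le2/\Delta$. We have
$$\sum_l(1-R_{ll})\le i,\qquad\sum_l\|\Psi Re_l\|^2\le m/\Delta^2 .$$
Each condition thus fails for at most $m/4$ indices, and $l$ is good with probability at least $1/2$.

*Step 3: one unobserved direction.* If $l$ is good, put $u=Re_l/\sqrt{R_{ll}}$. Otherwise put $u=0$. Write $\theta=\theta'+\beta Zu$ with $Z=u^\top\theta/\beta$. For good $l$, the variable $Z$ is standard normal conditionally on the transcript, $l$ and $\theta'$. In particular,
$$\mathbb E\|\Psi\theta'\|^2\le\mathbb E\|\Psi\theta\|^2\le\beta^2m/\Delta^2 .$$
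By Markov's inequality, with probability at least $1/4$ the index $l$ is good and $\|\Psi\theta'\|\le2\beta\sqrt m/\Delta$.

Condition on such an outcome. Then $\|\Psi u\|\le3/\Delta$. Since $z+1\le\frac54\sqrt i$, every value $|Z|\le z+1$ gives
$$\|\Psi\theta\|\le\frac\beta\Delta\Big(2\sqrt{8i}+\tfrac{15}4\sqrt i\Big)\le\frac{54}{\Delta\sqrt\rho}<1 .$$
On the other hand, $\theta_l=\theta_l'+\beta\sqrt{R_{ll}}\,Z$. The event $|\hat\theta_l-\theta_l|\le1$ therefore confines $Z$ to an interval of length at most $2z$, which has probability at most $\Pr(|Z|\le z)$. So the left side of (S3) is at least
$$\tfrac14\Pr(z<|Z|\le z+1)\ge\frac{e^{-(z+1)^2/2}}{2\sqrt{2\pi}}\ge0.199\,\delta^{0.35}>\delta .$$
The last two steps use $z\le\sqrt L/4$ and $L\ge\log20$. This contradicts (S3). ∎

*Proof of Theorem 1(b).* Take $P$ from Lemma S4, so that $k_*\le k_P\le4r^2$. If $8i\ge n$, take $S=I$. Otherwise fix $\eta>0$ and a finite subset of $\mathcal T$. Lemmas S5 and S3, applied to $r+\eta$, give an action space of dimension at most $8i$ such that
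$$k_S(x)\le4r(x)^2+54^2(r(x)+\eta)^2/\rho$$
on this subset. We may enlarge the space to dimension exactly $8i$.

Each such inequality defines a closed subset of the compact Grassmannian, and we have shown that every finite family of these subsets has a common point. Hence one $S$ satisfies the inequality for all $x\in\mathcal T$ and all $\eta>0$. Then $k_P+\rho k_S\le(8+54^2)r^2\le55^2r^2$. ∎

### S2.4 Proof of Theorem 2

(a) The norm bound on $g$ gives $y^\top\hat K^{-1}y\le1$, and hence $\|y\|_{\Sigma_i}\le1$. Condition on the first $i$ actions. Take $i$ further independent actions $s_l\sim\mathcal N(0,\Sigma_i)$ and define
$$\tilde\mu(x)=\mu_i(x)+\frac1i\sum_l\big(k(x,X)s_l\big)\big(s_l^\top y\big).$$
Put $t=\log(4N/\delta)$ and $e(x)=4\sqrt{t\,k_i^{\rm comp}(x)/i}$. Since $\mu_*(x)-\mu_i(x)=k(x,X)\Sigma_iy$, Lemma S2 and a union bound show that $|\tilde\mu-\mu_*|\le e$ on $\mathcal T$ with probability at least $1-\delta$. Assume this event.

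Continue for at most $i$ steps as follows. While some $x\in\mathcal T$ has $|\mu_j(x)-\tilde\mu(x)|>2e(x)$, take the action $\hat K^{-1}k(X,x)$. At such a point $|\mu_*(x)-\mu_j(x)|>e(x)$, and in particular $k_j^{\rm comp}(x)>0$. The IterGP update is
$$C_{j+1}=C_j+\frac{\Sigma_jk(X,x)\,k(x,X)\Sigma_j}{k_j^{\rm comp}(x)} .$$
Since $k_j^{\rm comp}\le k_i^{\rm comp}$,
$$y^\top C_{j+1}y-y^\top C_jy=\frac{(\mu_*(x)-\mu_j(x))^2}{k_j^{\rm comp}(x)}>\frac{16t}i .$$
But $0\le y^\top C_jy\le1$ throughout, so the loop ends within $i/(16t)$ steps. At that time $|\mu_j-\mu_*|\le3e$ on $\mathcal T$.

(b) The proof of Theorem 1(b) uses only that the target has the form $\langle h,\varphi_x\rangle$ for some $\varphi_x\in\mathcal H$. Apply it to the kernel $k^\sigma$ without stochastic noise, so that $\Phi^*\Phi=\hat K$, and take $\varphi_x=\Phi\hat K^{-1}k(X,x)$. The target is then $\mu_*(x)$, and the minimum in (1) is the computational variance. ∎

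## S3 Proofs for Matérn Kernels

Put $\alpha=\nu/d$. In this section $c$ and $C$ denote positive constants, and $q$ is the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$. When we divide $\mathcal X$ into $M$ congruent cubes, we round $M$ to a $d$th power, which affects only constants.

### S3.1 Local Approximation and Bump Functions

Up to equivalent norms, $\mathcal H$ is the restriction to $\mathcal X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ [19]. We use two standard consequences.

**(F1)** If $\|h\|\le1$, then on each of the $M$ cubes, $h$ is uniformly within $CM^{-\alpha}$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

To see this, let $b$ be the side length and split an extension of $h$ at frequency $1/b$. By Cauchy–Schwarz, the high-frequency part is bounded by $Cb^\nu$. Likewise, the derivatives of order $p=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Cb^{\nu-p}$. Taylor's theorem gives the claim.

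**(F2)** Let $g_1,\dots,g_M$ be rescaled copies of a smooth bump with values in $[0,1]$, where $g_l$ is supported inside cube $l$ and equals one at its centre $z_l$. Then $\|\sum_l\theta_lg_l\|\le CM^\alpha\|\theta\|$.

Indeed, the supports are disjoint, so the $H^p$ norm is at most $CM^{p/d-1/2}\|\theta\|$ for integers $p\ge0$. Interpolation gives the same bound for $p=\nu+d/2$.

### S3.2 Proof of Theorem 3

Let $F_i=\inf_P\sup_xk_P(x)$ and $G_i=\inf_S\sup_xk_S(x)$, where the infima run over $i$ fractional and $i$ ordinary actions. Define
$$M_0=(n/\tau)^{\frac1{2\alpha+1}},\qquad M_*=\min\Big\{M_0,\ (ni/\tau)^{\frac1{2\alpha+2}}\Big\}.$$
Both lie between $c$ and $Cn$. We show that
$$F_i\asymp M_*^{-2\alpha},\qquad G_i\asymp M_0^{-2\alpha}+i^{-2\alpha}. \tag{S4}$$
The claim for fixed actions then follows from Proposition 1. Equation (3) follows from Theorem 1, with part (a) applied to the budget $\lfloor i/2\rfloor$. For $i=1$, the estimate zero gives the upper bound.

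*Upper bounds.* Let $M\le cn$ and let $x$ lie in the cube $Q$. A polynomial $p$ of degree at most $\lfloor\nu\rfloor$ satisfies $|p|\ge\frac12\max_Q|p|$ on a subcube of constant relative volume. By quasi-uniformity,
$$p(x)^2\le\frac{CM}n\sum_{x_j\in Q}p(x_j)^2 .$$
By the Riesz representation theorem, there is a vector $w$ with $w^\top p(X)=p(x)$ for all such $p$ and $\|w\|^2\le CM/n$. It lies in the $q$-dimensional space of vectors $(p(x_j)\mathbf 1\{x_j\in Q\})_j$. It has at most $Cn/M$ nonzero entries, so $\|w\|_1\le C$. By (F1),
$$\|\varphi_x-\Phi w\|\le CM^{-\alpha},\qquad\|w\|^2\le CM/n. \tag{S5}$$

All these weights lie in a common space of dimension at most $qM$. Let $\Pi$ be its projector. Choosing $M\asymp\min\{i,M_0\}$ with $qM\le i$ gives the upper bound on $G_i$. Choosing $P=\min\{1,i/(qM)\}\,\Pi$ gives
$$k_P(x)\le C\Big(M^{-2\alpha}+\frac{\tau M^2}{n\min\{i,M\}}\Big), \tag{S6}$$
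which is at most $CM_*^{-2\alpha}$ for $M\asymp M_*$. If no admissible $M\ge1$ exists, the asserted bounds are of constant order and the prior variance suffices.

*Lower bounds.* Applying Cauchy–Schwarz to (2) gives, for nonzero $g\in\mathcal H$,
$$k_P(x)\ge\frac{g(x)^2}{\|g\|^2+g(X)^\top Pg(X)/\tau}. \tag{S7}$$
For $M\le Cn$, the vectors $g_l(X)$ are orthogonal and have squared norms at most $Cn/M$. Hence $\sum_lg_l(X)^\top Pg_l(X)\le C(n/M)\min\{i,M\}$. For some $l$, (S7) and (F2) therefore give
$$k_P(z_l)\ge c\Big(M^{2\alpha}+\frac{n\min\{i,M\}}{\tau M^2}\Big)^{-1}.$$
Taking $M\asymp M_*$ shows that $G_i\ge F_i\ge cM_*^{-2\alpha}\ge cM_0^{-2\alpha}$.

Finally, let $S$ have $i$ columns, where $i$ may now exceed $n$, and take $2i\le M\le Ci$. Let $R$ project onto the vectors $\theta$ with $S^\top\sum_l\theta_lg_l(X)=0$. Since $\operatorname{tr}R\ge M/2$, some $R_{ll}\ge1/2$. Apply (S7) to the function with coefficients $\theta=Re_l$. This gives $k_S(z_l)\ge ci^{-2\alpha}$ and completes (S4). ∎

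### S3.3 Proof of Theorem 4

**Upper bound.** We may assume $i\ge C\log n$, since otherwise $R_n\le Cn$ suffices. Functions in the unit ball are uniformly Hölder continuous. So there is a grid of $n^{O(1)}$ points on which each of them comes within $1/n$ of its maximum.

Use $B=O(\log n)$ batches of sizes $N=2,4,8,\dots$, and maintain a set $\mathcal T$ of active points, initially the whole grid. Take $\delta=n^{-C}$ small enough that the error bars below hold in all batches and at all active points with probability at least $1-1/n$.

Consider a batch of size $N$. Put $i'=\min\{N,\lfloor i/(2B)\rfloor\}$, and divide $\mathcal X$ into $M\le N/q$ cubes. Associate with each point its vector of monomials of degree at most $\lfloor\nu\rfloor$. In each cube, select active points whose vectors form a basis of maximal volume for the span of the active vectors there. By Cramer's rule, every active vector in the cube is a combination of the selected ones with coefficients in $[-1,1]$.

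Evaluate each selected point $\lfloor N/(qM)\rfloor$ times, and fill the batch with arbitrary active points. Averaging the repetitions and using (F1) gives weights that satisfy (S5) on $\mathcal T$, with $N$ in place of $n$. They lie in a space of dimension at most $qM$. So (S6) holds with $(N,i')$ in place of $(n,i)$.

The same selection with about $i'/q$ cubes gives a subspace $E\subseteq\mathcal H$ of dimension at most $i'$ such that $\operatorname{dist}(\varphi_x,E)\le C(i')^{-\alpha}$ on $\mathcal T$. By Lemma S3, there is an $S$ with at most $i'$ columns and $k_S\le k_P+C(i')^{-2\alpha}$.

Optimize $M$ as before and apply Theorem 1(a) to the labels of this batch. With at most $2i'$ actions we obtain the error bar $r_N=\varepsilon(N,i)(\log n)^{O(1)}$. If the batch is too small for an admissible $M$, the estimate zero already meets this bound.

Discard the points whose estimate is more than $2r_N$ below the largest one. The best grid point survives, and every survivor has regret at most $4r_N+1/n$. Summing over the batches gives $\mathbb ER_n\le n\,\varepsilon(n,i)(\log n)^{O(1)}$.

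**Lower bound.** Use $M\ge16$ bumps. Let $\mathcal E_l$ be the event that at most $8n/M$ evaluations fall in cube $l$. Under any single law, the average of $\Pr(\mathcal E_l)$ over $l$ is at least $7/8$.

We will twice construct a null law and $M$ alternatives whose average divergence from it is at most $1/8$. By Pinsker's and Jensen's inequalities, some alternative $l$ then gives $\mathcal E_l$ probability at least $5/8$. On $\mathcal E_l$, at least $n/2$ evaluations lie outside cube $l$.

*The first two terms.* The null is $h=0$. Alternative $l$ is $h=\eta g_l$ with $\eta=cM^{-\alpha}$, which lies in the unit ball by (F2). For this comparison, stop the run just before an evaluation that would violate $\mathcal E_l$. The stopped transcript determines $\mathcal E_l$.

In the full null run, let $v_l\in\mathbb R^n$ record $g_l(x_t)$ at the first $\lfloor8n/M\rfloor$ evaluations in cube $l$, and zero elsewhere. By (S1), the divergence of the stopped runs is at most $\eta^2\mathbb E_0\|\Pi v_l\|^2/(2\sigma^2)$. The $v_l$ are orthogonal with squared norms at most $8n/M$. So the average divergence is at most
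$$\frac{4\eta^2n\min\{i,M\}}{\sigma^2M^2}.$$
This is at most $1/8$ when $M$ is a large constant multiple of $\min\{n^{1/(2\alpha+1)},(ni)^{1/(2\alpha+2)}\}$. Some alternative then has $\mathbb ER_n\ge cnM^{-\alpha}$.

*The third term.* Take $h=\sum_j\theta_jg_j$. Under the null let $\theta=\beta Z$ with $Z\sim\mathcal N(0,I_M)$. Under alternative $l$ let
$$\theta=\beta\big(Z+7\sqrt{\log M}\,e_l\big),\qquad\beta=cM^{-\alpha-1/2}.$$
With $\xi$ included in the seed, each action is an adaptive linear measurement of $\theta$. By Lemma S1, the average divergence is at most $49\,i\log M/(2M)$. This is at most $1/8$ for a suitable $M\asymp i\log(2i)$.

With probability at least $7/8$, we have $\|Z\|\le4\sqrt M$ and $\|Z\|_\infty\le3\sqrt{\log M}$. In that case $\|h\|\le1$ by (F2), and under alternative $l$ every point outside cube $l$ has regret at least $\beta$. For some $l$, this event and $\mathcal E_l$ occur together with probability at least $1/2$. Hence some fixed $h$ in the unit ball satisfies
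$$\mathbb ER_n\ge n\beta/4\ge cn\big(i\log(2i)\big)^{-\alpha-1/2}.$$
The two lower bounds together cover the three terms of $\varepsilon(n,i)$. ∎
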